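# Least Squares Learning with Fewer Shocks than Variables: Almost Sure Divergence from an E-Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recursive least squares learning in a present value model with iid dividends and bounded shocks. Agents regress on a constant, the lagged price and dividend, and an irrelevant stationary cycle. The model has a unique bounded equilibrium, which is E-stable, but the regressors are collinear there. For an open set of parameters, the mean squared deviation of the price from equilibrium grows like a positive power of time with probability one. This holds from every initial condition for which prices are almost surely well defined, including exactly correct beliefs held with any confidence. A sufficiently tight bound on one estimated coefficient restores almost sure convergence of the price. The divergence condition concerns the roots of a cubic, and when its inequalities are reversed the price converges globally without a projection facility.

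## 1. Introduction

Expectational stability (E-stability) is the usual test of whether a rational expectations equilibrium (REE) can be learned by least squares. Marcet and Sargent (1989), building on Ljung (1977), justified it using a projection facility that confines the estimates to a set around the REE. Grandmont and Laroque (1991) objected to this device and gave instability results for deterministic models.

Evans and Honkapohja (1996), henceforth EH, asked whether an REE that is reached almost surely with a projection facility could be "wholly unstable" without one. Their answer for stochastic models was reassuring: from nearby initial estimates, the probability of convergence tends to one as the initial sample grows. Bounds of this type have since been refined by Kamal (2010), Karmakar and Bhatnagar (2016), and Thoppe and Borkar (2019), among others.

To apply their bound to least squares, EH use the positive definiteness of the regressors' moment matrix at the REE. This can fail when there are fewer shocks than endogenous variables, a case lying between theirs and that of Grandmont and Laroque. One might expect the failure to be harmless, with a redundant coefficient left undetermined while prices still converge. We show that it can destroy convergence altogether.

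Consider an asset with price $p_t$ and dividend $d_t$:

$$p_t=\beta\,(p^e_{t+1}+d^e_{t+1}),\qquad d_t=\bar d+v_t,\qquad 0<\beta<1, \tag{1.1}$$

where $v_t$ is iid. The only bounded REE is the constant $p^*=\beta\bar d/(1-\beta)$. Agents also observe a stochastic cycle of the kind used by Harvey (1985),

$$w_t=\varphi w_{t-1}+e_t,\qquad \varphi=\begin{pmatrix}\varphi_1&\varphi_2\\-\varphi_2&\varphi_1\end{pmatrix}, \tag{1.2}$$

which is independent of dividends. Following the scheme of EH, they regress $(p_t,d_t)$ on $(1,p_{t-1},d_{t-1},w_t)$. Their model contains the REE, and the REE is E-stable.

Take $\beta=0.99$, $\varphi_1=0.93$ and $\varphi_2=0.2$, so that the cycle has damping about $0.95$ and period about 30. For bounded shocks satisfying (A.2) below, we prove that almost surely

$$\frac1t\sum_{j\le t}(p_j-p^*)^2=t^{2\alpha+o(1)},\qquad \alpha\approx0.053,$$

even if agents start with the correct coefficients. Under a suitable projection facility, $p_t\to p^*$ almost surely. At the level of prices, the possibility raised by EH therefore occurs.

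Several earlier results are related.

- Zenner (1992a,b) found cycles and chaos under least squares learning in a deterministic autoregression, and studied its stochastic version partly descriptively.
- Kuang and Yao (2017) obtain convergence to explosive REE. Our divergent paths approach no REE.
- Lai and Robbins (1982) and Kaji, Kandori and Yamamoto (2026) show that regressors chosen by the learner can vary too little, so that estimates settle at wrong values.
- Christopeit and Massmann (2019) study the asymptotic collinearity that learning creates for an outside econometrician.

We know of no earlier example in which correctly specified least squares learning diverges almost surely from a determinate, E-stable, stationary REE, even when started at it.

Section 2 states the main result. Section 3 gives the example and treats the projection facility. Section 4 gives the complementary convergence theorem. Proofs are in the appendices.

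## 2. The Algorithm and Basic Results

Put
$$\mu=\varphi_1+i\varphi_2,\qquad r=|\mu|^2,\qquad \ell=\beta\varphi_1 .$$
We assume throughout:

**(A.1)** $0<\beta<1$, $\varphi_1>0$ and $r<1$.

**(A.2)** $(v_t)$ and $(e_t)$ are independent iid sequences. They are bounded, have densities and have mean zero, with $Ev_t^2=1$ and $Ee_te_t'=(1-r)I$.

Only the forecast of the payoff $p+d$ matters. Least squares is linear in the dependent variable and equivariant under affine changes of the regressors, so we may work with deviations. Define

$$u_t=p_t-p^*,\quad y_t=u_t+v_t,\quad X_t=(1,v_{t-1},w_t')',\quad z_t=(X_t',u_{t-1})'.$$

The estimate $\theta_t=(c_t',b_t)'$ used at date $t$ is based on data through $t-1$:

$$\theta_{t+1}=\theta_t+\gamma_tR_t^{-1}z_t(y_t-\theta_t'z_t),\qquad R_t=R_{t-1}+\gamma_t(z_tz_t'-R_{t-1}). \tag{2.1}$$

Here $\gamma_t=1/(t+L)$, where $L>0$ is the size of the initial sample, and $R_0$ is positive definite.

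Let $Y_t=(1,v_t,w_t')'$ and $J=\mathrm{diag}(1,1,\varphi)$. The forecast of $y_{t+1}$ is $c_t'JY_t+b_tu_t$, so (1.1) becomes

$$u_t=\frac{\beta\,c_t'JY_t}{1-\beta b_t}. \tag{2.2}$$

Superscripts $1,v,w$ denote the blocks of a vector conformable with $X_t$. The map from perceived to actual coefficients is
$$T(\theta)=\beta(1-\beta b)^{-1}(c^1,\,0,\,\varphi'c^w,\,0).$$
Its only fixed point is $\theta^*=0$. The eigenvalues of $DT(0)$ are $\beta,\beta\mu,\beta\bar\mu,0,0$. All lie inside the unit circle, so the REE is E-stable.

An initial condition $(\theta_1,R_0,L,u_0,v_0,w_0)$ is *admissible* if almost surely $\beta b_t\ne1$ for all $t$. Whatever the other entries, $\theta_1=0$ is admissible, and so is Lebesgue-almost every $\theta_1$. Indeed, $1-\beta b_t$ is a rational function of $\theta_1$ and the shocks, and it equals one when they all vanish.

Let $U_t$ be the last diagonal entry of $(t+L)R_t$, and let $1/D_t$ be the last diagonal entry of its inverse. Thus $U_t$ is the sum of squares of the lagged price deviation, and $D_t$ is the part not explained by the other regressors.

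**Lemma 1.** *From every admissible initial condition, almost surely,*
$$\liminf U_t/\log t>0,\qquad \liminf D_t/U_t>0,\qquad \limsup|b_t|\le1 .$$

The collinearity at the REE is therefore not visible in the agents' sample correlations. Their own errors supply the variation in the price.

For $s<1$ define

$$\lambda(s)=\frac{\beta\mu-rs}{1-s},\qquad x(s)=\operatorname{Re}\lambda(s),$$
$$\Pi(s)=(\ell-s)\,|\lambda(s)-1|^2-(1-r)\,s\,(2x(s)-1). \tag{2.3}$$

The function $(1-s)^2\Pi(s)$ is a cubic polynomial. Let $\mathcal S$ be the set of its roots in $(0,\ell)$.

**Theorem 1.** *Suppose that $\mathcal S$ is nonempty and $x(s)>1$ for every $s\in\mathcal S$. Then from every admissible initial condition, almost surely, $\beta b_t$ converges to some $\bar s\in\mathcal S$. With $\alpha=x(\bar s)-1>0$,*
$$\frac1t\sum_{j\le t}(p_j-p^*)^2=t^{2\alpha+o(1)},\qquad |c_t^w|=t^{\alpha+o(1)} .$$

**Corollary 1.1.** *Under the hypotheses of Theorem 1, the events $\{\theta_t\to\theta^*\}$ and $\{p_t\to p^*\}$ have probability zero. This holds in particular for $\theta_1=\theta^*$, with every $R_0$ and every $L$.*

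The intuition is as follows. Suppose the price loads on $w_t$ with a coefficient that, viewed as a complex number, behaves like $t^{\lambda-1}$. If $\beta b_t$ is near $s$, market clearing requires $\lambda=\lambda(s)$. When $\lambda$ is not real, the phase of the price relative to the cycle keeps drifting. A fixed regression on $w_t$ then fits poorly, and the lagged price picks up the remainder. Least squares on such data returns the value $s$ when $\Pi(s)=0$. E-stability tests whether $x(0)<1$, whereas the outcome depends on $x(\bar s)$.

## 3. Applications

### a. A numerical example

**Proposition 1.** *The hypothesis of Theorem 1 holds on an open set of parameters containing $\beta=0.99$, $\mu=0.93+0.2i$. At this point $\mathcal S$ consists of a single root $\bar s\in(0.89,0.90)$, and $0.048<\alpha<0.063$.*

Numerically, $b_t\to0.903$ and $\alpha\approx0.053$. The coefficient on the lagged price settles below one, so the divergence is not a rational bubble.

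### b. The projection facility

Suppose instead that agents minimize the same sum of squares subject to $|b|\le b_0$. This projects the unrestricted estimate, in the metric $R_t$, onto a set that restricts only one coefficient.

**Proposition 2.** *There is $b_0>0$ such that, under this rule, $p_t\to p^*$ almost surely from every initial condition.*

### c. Relationship to the nonsingular and deterministic cases

System (1.1)–(1.2) has the form of model (3.1) of EH, with endogenous vector $(p_t,d_t)$. They assume that the matrix multiplying expectations is invertible. Ours is not, because dividends are exogenous, but the proof of their Proposition 1 does not use that assumption. The step that fails here is the positive definiteness of the moment matrix.

If an independent bounded iid shock of any positive variance is added to the price equation, their proof applies. The probability of convergence from a neighborhood of the REE and its moment matrix is then at least $1-O(1/L)$. By Corollary 1.1, no positive lower bound survives in our example when that shock is removed.

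EH attribute the instability found by Grandmont and Laroque to the absence of noise and to initial data that are unrepresentative of the REE. Our economy has noise, and it diverges from exactly correct beliefs.

## 4. Global Convergence

**Theorem 2.** *Suppose that $x(s)<1$ for every $s\in\mathcal S$, where $\mathcal S$ may be empty. Then there is $a>0$ such that $p_t-p^*=O(t^{-a})$ almost surely, from every admissible initial condition and without a projection facility.*

**Corollary 2.1.** *The conclusion of Theorem 2 holds if $\varphi_2=0$, and also if $\beta\le0.9$.*

Divergence thus needs both a cycle and strong expectational feedback. Theorem 2 concerns prices and does not assert that $b_t\to0$. The two theorems leave open only those parameters for which some root has $x(s)=1$, or two roots give values on opposite sides of one.

## 5. Conclusions

Local stability under learning cannot be extended to all models whose regressors are collinear at the REE. This remains true if one assumes determinacy and asks only for convergence of prices with positive probability. The redundant coefficient is estimated from the agents' own errors, and the value it takes can destabilize the other coefficients. In the present value model, the relevant stability condition is evaluated at the roots of (2.3).

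## Appendix 1: Preliminary Estimates

We write $f_t\lesssim g_t$ if $f_t\le Cg_t$ for all large $t$, and $f_t\asymp g_t$ if this holds in both directions. Asymptotic statements hold almost surely, and constants may depend on the path unless stated otherwise. $\mathcal F_t$ is generated by the shocks through date $t$.

We use Hardy's inequality and its dual: the maps $(a_j)\mapsto(j^{-1}\sum_{i\le j}a_i)$ and $(a_j)\mapsto(\sum_{i\ge j}a_i/i)$ are bounded on square summable sequences.

The next lemma collects standard tools. Part (iii) is the Poisson equation method of Benveniste, Métivier and Priouret (1990).

**Lemma A.1.** *Let $m_t$ be bounded martingale differences and let $a_t$ be predictable.*

*(i) With $V_t=2+\sum_{j\le t}a_j^2$, we have $(\sum_{j\le t}a_jm_j)^2\lesssim V_t\min(\log V_t,\log t)$.*

*(ii) The sums $\mathcal M_t=\sum_{j\le t}m_j$ satisfy $|\mathcal M_t|^2\lesssim t\log\log t$ and $\sum_{j\le t}|\mathcal M_j|^2/j^2\lesssim\log t$. The last sum is $\asymp\log t$ if $t^{-1}\sum_{j\le t}|m_j|^2$ has a positive limit.*

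*(iii) Let $f_t$ be a fixed polynomial of degree at most two in $(Y_{t-1},Y_t)$, with stationary mean $\bar f$. Let $W_t\uparrow\infty$ be predictable, with $\sum a_t^2/W_t^2<\infty$ and $\sum|a_{t+1}-a_t|/W_t<\infty$. Then $\sum_{j\le t}a_j(f_j-\bar f)=o(W_t)$.*

*(iv) There is a nonrandom $C$ with the following property. If $f$ is affine in $(v_t,e_t,e_{t+1})$, with $\mathcal F_{t-1}$-measurable coefficient vector $a$ (intercept included), then $P(|f|\ge|a|/C\mid\mathcal F_{t-1})\ge1/C$.*

*Proof.* (i) Take $|m_t|\le1$. For $\mathcal F_{i-1}$-measurable $z,V>0$, the exponential supermartingale gives
$$P\Big(\exists t:\ \Big|\sum_{j=i}^ta_jm_j\Big|\ge z,\ \sum_{j=i}^ta_j^2\le V\ \Big|\ \mathcal F_{i-1}\Big)\le2e^{-z^2/2V}.$$
The choice $i=1$, $V=2^k$, $z^2=kV$ and the Borel–Cantelli lemma give the bound with $\log V_t$.

For the other bound use, for each $t$, all $i\le t$ and $V=2^kV_i$ with $1\le2^k\le2t$, and take $z^2=8V\log t$. These probabilities are summable. Now let $i$ be the first index with $V_i\ge V_t/t$. The earlier terms total at most $\sqrt{V_t}$ by Cauchy–Schwarz. The remaining terms are covered by some $V\in[V_t,2V_t]$.

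(ii) The first bound follows with $a_j=1$, $V=2^k$, $z^2=4V\log k$. For the rest use
$$\sum_{j=2}^t\frac{|\mathcal M_{j-1}|^2}{j(j-1)}=\sum_{j\le t}\frac{|m_j|^2}{j}+2\sum_{j\le t}\frac{\mathcal M_{j-1}'m_j}{j}-\frac{|\mathcal M_t|^2}{t},$$
and apply (i) to the middle sum on the right.

(iii) The variables $g_t=\sum_{k\ge1}E(f_{t+k}-\bar f\mid\mathcal F_t)$ are bounded, and $f_t-\bar f+g_t-g_{t-1}$ is a martingale difference. Sum by parts, and use martingale convergence and Kronecker's lemma.

(iv) By (A.2), $E(f^2\mid\mathcal F_{t-1})\ge(1-r)|a|^2$, while $|f|/|a|$ is bounded. ∎

**Regression identities.** Represent the initial condition by five fictitious observations with $\sum zz'=LR_0$ and $y=\theta_1'z$. Let $\sum^*$ run over these and dates $1,\dots,t$. Put
$$G_t=\sum\nolimits^*X_jX_j',\quad Q_t=\sum\nolimits^*X_ju_{j-1},\quad q_t=G_t^{-1}Q_t,\quad \pi_t=G_t^{-1}\sum\nolimits^*X_jy_j,$$
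$$h_t=\beta\pi_t-q_t,\qquad M_t=\sum_{j=1}^tX_jv_j,\qquad s_t=\beta b_t,\qquad \kappa_t=(1-s_t)^{-1}.$$
By Lemma A.1(iii), $G_t/t=I+o(t^{-1/4})$. By (ii), both $\sum_{j\le t}|M_j|^2/j^2$ and $\sum_{j\le t}|M^w_j|^2/j^2$ are $\asymp\log t$.

Partitioned regression gives $D_t=U_t-q_t'G_tq_t$ and
$$b_{t+1}=N_t/D_t,\qquad c_{t+1}=\pi_t-b_{t+1}q_t,\qquad N_t=\sum\nolimits^*(u_{j-1}-q_t'X_j)y_j .$$
Hence (2.2) reads
$$u_t=\varepsilon_t'Y_t,\qquad \varepsilon_t=\beta\kappa_tJ'c_t=J'(q_{t-1}+\kappa_th_{t-1}), \tag{a1}$$
where $\varepsilon_t$ is $\mathcal F_{t-1}$-measurable.

Let $\tilde u_t=u_{t-1}-q_{t-1}'X_t$, $\eta_t=y_t-\theta_t'z_t$ and $\tau_t=(1+X_t'G_{t-1}^{-1}X_t)^{-1}$, so that $\tau_t\to1$. The updating formulas for recursive residuals, used in the manner of Lai and Wei (1982), are
$$q_t-q_{t-1}=G_t^{-1}X_t\tilde u_t,\qquad D_t-D_{t-1}=\tau_t\tilde u_t^2, \tag{a2}$$
$$b_{t+1}-b_t=\frac{\tau_t\tilde u_t\eta_t}{D_t},\qquad c_{t+1}-c_t=G_t^{-1}\Big(X_t-\frac{\tau_t\tilde u_t}{D_t}Q_t\Big)\eta_t . \tag{a3}$$

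Finally, $X_{j+1}=\Phi X_j+\xi_j$, where $\Phi=\mathrm{diag}(1,0,\varphi)$ and $\xi_j=(0,v_j,e_{j+1}')'$.

## Appendix 2: Proofs of Results

### Proof of Lemma 1

Put $Z_t=D_t+\sum_{1\le j<t}|h_j|^2$. For fixed $t$ let $\rho_j=u_{j-1}-q_t'X_j$. Then $\sum^*\rho_j^2=D_t$, $\sum^*\rho_jX_j=0$ and $\rho_{t+1}=\tilde u_{t+1}$. Also
$$y_j=q_t'X_{j+1}+\rho_{j+1}+v_j\qquad(1\le j\le t). \tag{a4}$$

*Step 1: $Z_t$ controls the data.* For $j\le t$, (a4) and (a2) give
$$h_j=(\beta\Phi'-I)q_t+\beta M_j/j+\mathcal R_j,$$
$$|\mathcal R_j|\le o(1)\Big(|q_t|+\frac{|M_j|}j\Big)+\frac Cj\Big(1+\sum_{i\le j}|\rho_{i+1}|\Big)+C\sum_{j<i\le t}\frac{|\tilde u_i|}i .$$
Here $o(1)$ refers to $j\to\infty$ and does not depend on $t$. By the Hardy inequalities,
$$\sum_{j\le t}|\mathcal R_j|^2\le o(t|q_t|^2+\log t)+CD_{t+1}.$$

The matrix $\beta\Phi'-I$ is invertible. The squared norms of $(\beta\Phi'-I)q_t+\beta M_j/j$ therefore sum to at least
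$$C^{-1}(t|q_t|^2+\log t)-C|q_t|\sqrt{t\log\log t},$$
and the last term is of smaller order than the first. Thus $t|q_t|^2+\log t\lesssim Z_{t+1}$. Since $U_{t+1}\lesssim D_{t+1}+t|q_t|^2$, we obtain the first of
$$U_t+\log t\lesssim Z_t,\qquad |\pi_{t-1}|^2+|q_{t-1}|^2\lesssim Z_t/t . \tag{a5}$$
The second follows by Cauchy–Schwarz and Lemma A.1(ii).

*Step 2: a bound for $b_t$.* Let $\Xi_t=\sum_{j=1}^t\rho_j\xi_j$. Substituting (a4) in $N_t$ and using $\sum^*\rho_jX_j=0$ gives
$$|N_t|\le\sqrt{D_t(D_t+\tilde u_{t+1}^2)}+C(1+|q_t|)(\sqrt{D_t}+|\Xi_t|).$$
With $\mathcal L_t=\sum_{j=1}^t\xi_jX_j'$, we have the two expressions
$$\Xi_t=\sum_{j=1}^tu_{j-1}\xi_j-\mathcal L_tq_t=\sum_{j=1}^t\tau_j\tilde u_j\,(\xi_j-\mathcal L_{j-1}G_{j-1}^{-1}X_j).$$
The second is the bilinear form of the recursion for $D_t$.

Apply Lemma A.1(i),(ii) with the filtration $\sigma(\mathcal F_{j-1},e_j)$. The first expression and (a5) give $|\Xi_t|^2\lesssim Z_t\log Z_t$. The second gives $|\Xi_t|^2\lesssim D_t\log t$. Since $|q_t|^2\lesssim U_t/t$,
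$$|b_{t+1}|\le(1+o(1))\sqrt{\frac{D_{t+1}}{D_t}}+C\Big(\frac{Z_t\log Z_t}{D_t^2}+\frac{Z_t\log t}{tD_t}\Big)^{1/2}. \tag{a6}$$

*Step 3: $D_t\asymp Z_t$.* Define
$$\delta_t=\frac{D_t}{Z_t},\qquad g_t=\min\Big(1,\frac{D_t-D_{t-1}}{D_{t-1}}\Big),$$
$$\chi_t=\delta_t+\frac{\log Z_t}{D_t}+\frac{\log t}t,\qquad \omega_t=\frac{|h_{t-1}|^2}{U_t+\sum_{1\le j<t}|h_j|^2}.$$
The weight $\omega_t$ is $\mathcal F_{t-1}$-measurable, and $\omega_t\asymp|h_{t-1}|^2/Z_t\lesssim1/t$ by (a5).

By (a1),
$$\zeta_t:=u_t-q_{t-1}'X_{t+1}=\kappa_th_{t-1}'JY_t-(q^w_{t-1})'e_{t+1}.$$
Since $J$ is invertible and $w_{t-1}$ is bounded, Lemma A.1(iv) gives a nonrandom $C$ for which the indicator $I_t$ of $\{|\zeta_t|\ge|\kappa_th_{t-1}|/C\}$ satisfies $E(I_t\mid\mathcal F_{t-1})\ge1/C$. The series $\sum\omega_t(I_t-E(I_t\mid\mathcal F_{t-1}))$ converges, because its even and odd parts are martingales and $\sum\omega_t^2<\infty$.

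We claim that $\omega_tI_t\lesssim\chi_t(g_t+g_{t+1})$. If $D_{t+1}>2D_{t-1}$, then $g_t+g_{t+1}\ge\sqrt2-1$, and the claim follows from $\omega_t\lesssim1/t$. Otherwise (a2) gives
$$\zeta_t^2\lesssim D_{t+1}-D_{t-1}\le(g_t+g_{t+1})D_t,$$
and (a6) gives $\delta_t\kappa_t^{-2}\lesssim\chi_t$. The claim follows in this case too.

If $\delta_t\le1/2$ and $t$ is large, then $1-Z_{t-1}/Z_t\le\delta_tg_t+C\omega_t\le3/4$. Consequently, whenever $\delta_t\le1/2$ for $T<t\le T'$,
$$\log\frac{Z_{T'}}{Z_T}\le C\sum_{T<t\le T'}\chi_t(g_t+g_{t+1})+o(1), \tag{a7}$$
as $T\to\infty$, uniformly in $T'$. We also have
$$\sum_{T<t\le T'}g_t\le2\log\frac{D_{T'}}{D_T},\qquad \sum_t\frac{g_t+g_{t+1}}{D_t}<\infty .$$
The second bound holds because $g_{t+1}/D_t\le2(1/D_t-1/D_{t+1})$.

If $\delta_t\to0$, these bounds and Kronecker's lemma turn (a7) into $\log Z_{T'}=o(\log Z_{T'})$. This is impossible, since $Z_t\to\infty$. Hence $\limsup\delta_t>0$ and $D_t\to\infty$.

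Suppose $\liminf\delta_t=0$. By (a5), $\delta_t\ge(1-o(1))\delta_{t-1}$. So for every small $a>0$ there are arbitrarily late $T<T'$ with
$$\delta_T>a,\qquad \delta_{T'}\le a/2,\qquad a/3\le\delta_t\le a\ \text{ on }(T,T'].$$
On this interval $\chi_t\le a+o(1)$. Then (a7) gives
$$\log2+\log(D_{T'}/D_T)\le Ca\,\big(1+\log(D_{T'}/D_T)\big)+o(1),$$
which is false for small $a$. Therefore $D_t\asymp U_t\asymp Z_t\gtrsim\log t$.

*Step 4: $\limsup|b_t|\le1$.* From (a6), (a1), (a2) and (a5) we now have
$$|b_{t+1}|\le(1+o(1))\sqrt{D_{t+1}/D_t},\qquad D_{t+1}/D_t\le1+C(1+\kappa_t^2)/t .$$
Fix $\bar b\in(1,1/\beta)$. If $|b_t|\le\bar b$ at a sufficiently late date, induction gives $\limsup|b_t|\le1$. It remains to show that the event $\{|b_t|>\bar b\text{ for all large }t\}$ is null.

On this event $\liminf D_{t+1}/D_t>1$. Hence $|Q_t|\lesssim\sqrt{D_t}$, $D_t/U_t\to1$, $\tilde u_t/u_{t-1}\to1$ and $|u_{t-1}|\asymp\sqrt{D_t}$. Put $f_t=c_t'JY_t=(1/\beta-b_t)u_t$. By (a3),
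$$|\eta_t|\asymp\sqrt{D_t}\,\Big|\frac{f_t}{u_t}-\frac{f_{t+1}}{u_{t+1}}\Big|\lesssim|c_t|+|c_{t+1}|,\qquad |c_{t+1}-c_t|\lesssim\frac{|\eta_t|}t . \tag{a8}$$
Thus $|c_{t+1}-c_t|\lesssim|c_t|/t$. Since $u_t\ne0$ forces $c_t\neq0$, we get $t^{-C}\lesssim|c_t|\lesssim t^C$. It follows that
$$u_t-u_{t-1}/\beta=\eta_t-v_t+c_t'X_t-f_tu_{t-1}/u_t=O(t^C),$$
and so $u_t/u_{t-1}\to1/\beta$.

The left side of the last display is affine in $(v_t,e_t)$, with slopes $(\varepsilon_t^v,\varepsilon_t^w)$. By Lemma A.1(iv) and Lévy's conditional Borel–Cantelli lemma, applied to each integer power of $t$, these slopes grow at most polynomially. But $|\kappa_t|\gtrsim|u_t|/|c_t|$ grows geometrically, so $c_t^v$ and $c_t^w$ decay geometrically. Hence $f_t/c_t^1\to1$ and $f_{t+1}/c_t^1\to1$, and (a8) gives $|\eta_t|\asymp|c^1_t|\gtrsim t^{-C}$.

The $v$ and $w$ blocks of $(c_{t+1}-c_t)/\eta_t$ therefore decay geometrically, and its first entry is $O(1/t)$. Multiplying by $G_t=t(I+o(1))$ and using (a3), we find
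$$v_{t-1}-\tau_t\tilde u_tQ_t^v/D_t\to0.$$
Because $u_t/u_{t-1}\to1/\beta$, this says
$$\beta^2v_{t-1}-(1-\beta^2)\sum_{k=1}^{t-1}\beta^kv_{t-1-k}\to0 .$$
By Lemma A.1(iv) and Lévy's lemma, this has probability zero. ∎

### The averaged system

The following estimates serve both theorems. By Lemma 1, $b_t$ and $\kappa_t$ are bounded. Then (a1), (a3) and (a5) give
$$|\varepsilon_t|\lesssim\sqrt{U_t/t},\qquad |\varepsilon_{t+1}-\varepsilon_t|\lesssim|\eta_t|/t\lesssim\sqrt{U_t}/t . \tag{a9}$$

Let $S_t=\sum_{j\le t}\varepsilon_j$. For $i\in\{1,v,w\}$ put
$$A_t^i=\sum_{j\le t}|\varepsilon_j^i|^2,\qquad K_t^i=|S_t^i|^2/t,\qquad E_t^i=A_t^i-K_t^i\ge0,\qquad A_t=\sum_iA_t^i .$$

Apply Lemma A.1(iii) with $W_t=t^{1/4}\sqrt{U_t}$ to sums linear in $\varepsilon$, and with $W_t=U_t$ to sums quadratic in $\varepsilon$. Its conditions hold by (a9). Since $\sum u_{j-1}v_j=o(U_t)$ by part (i), we obtain
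$$q_t=JS_t/t+O(t^{-3/4}\sqrt{U_t}),\qquad \pi_t=\big(\mathrm{diag}(1,0,I)S_t+M_t\big)/t+O(t^{-3/4}\sqrt{U_t}),$$
$$U_t=A_t+o(U_t),\qquad \sum\nolimits^*u_{j-1}y_j=A_t^1+\varphi_1A_t^w+o(U_t).$$
In particular $A_t/U_t\to1$ and $|M_t|^2/t=o(A_t)$. Substitution in $N_t/D_t$ gives
$$s_{t+1}=\frac{\beta E_t^1+\ell E_t^w}{E_t^1+E_t^v+E_t^w+(1-r)K_t^w}+o(1). \tag{a10}$$
The denominator is $D_t+o(A_t)\asymp A_t$. Thus $-o(1)\le s_t\le\beta+o(1)$.

Identify the $w$ block with $\mathbb C$, so that $\varphi'$ is multiplication by $\mu$. Put
$$\lambda_1=\frac{\beta-s}{1-s},\qquad \lambda_v=\frac{-s}{1-s},\qquad \lambda_w=\lambda(s),$$
all evaluated at $s=s_{t+1}$. Then (a1) becomes
$$\varepsilon_{t+1}^i=\lambda_iS_t^i/t+\nu_t^i,\qquad \nu_t=\beta\kappa_{t+1}J'M_t/t+O(t^{-3/4}\sqrt{A_t}). \tag{a11}$$
Here $|\nu_t|^2=o(A_t/t)$ and $\sum_{j\le t}|\nu_j|^2\le C\log t+o(A_t)$.

Write $\Delta$ for the forward difference. The identity
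$$\Delta K_t^i=|\varepsilon^i_{t+1}|^2-\frac t{t+1}\,|\varepsilon^i_{t+1}-S_t^i/t|^2$$
and (a11) yield
$$t\,\Delta A_t^i=|\lambda_i|^2K_t^i+o(A_t),\qquad t\,\Delta K_t^i=(2\operatorname{Re}\lambda_i-1)K_t^i+o(A_t). \tag{a12}$$

If $i\in\{1,v\}$ and $\lambda_i\le1/4$ at a late date $j$, the same identity gives $\Delta K_j^i\le-\frac14|S_j^i/j|^2+C|\nu_j|^2$. If this holds for $T\le j<t$, summation and (a11) give
$$A_t^i\le C(A_T+\log t)+o(A_t). \tag{a13}$$

Finally, put
$$k_t=K_t^w/A_t^w,\qquad \sigma(k)=\frac{\ell(1-k)}{1-rk}.$$
The function $\sigma$ maps $[0,1]$ decreasingly onto $[0,\ell]$. Along dates where $A_t^w\asymp A_t$, (a12) gives
$$t\,\Delta k_t=k_t\big(2x(s)-1-|\lambda(s)|^2k_t\big)+o(1),\qquad s=s_{t+1}. \tag{a14}$$
Since $\sigma^{-1}(s)=(\ell-s)/(\ell-rs)$, we have
$$2x(s)-1-|\lambda(s)|^2\sigma^{-1}(s)=-\frac{\Pi(s)}{\ell-rs}. \tag{a15}$$
Along dates where $A_t^w/A_t\to1$, it follows that
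$$s_{t+1}=\sigma(k_t)+o(1),\qquad t\,\Delta k_t=F(k_t)+o(1),\qquad F(k)=-\frac{k\,\Pi(\sigma(k))}{\ell-r\sigma(k)} . \tag{a16}$$
As $\Pi(0)>0$, the zeros of $F$ in $[0,1]$ are $0$ and the points of $\sigma^{-1}(\mathcal S)$.

### Proof of Theorem 1

We have $x(s)>1$ exactly when $s>s_c:=(1-\ell)/(1-r)$. The hypothesis is therefore equivalent to
$$s_c<\ell,\qquad \Pi>0\text{ on }[0,s_c]. \tag{a17}$$
(Under (a17), $\Pi(\ell)<0$, so a root exists.) The first inequality says $\ell>1/(2-r)$. This implies $\ell>r$ and $2\ell>1+r^2$. Hence $x(s)=r+(\ell-r)/(1-s)$ is increasing, and $x(s_t)\ge\ell-o(1)$.

*Step 1: $A_t\lesssim A_t^w+\log t$.* Since $\lambda_v\le o(1)$, (a13) gives
$$A_t^v\le C\log t+o(A_t). \tag{a18}$$
We have $\lambda_1\le1/4$ unless $s_{j+1}<\beta-(1-\beta)/4$. At a late date $j$ of the latter kind, (a10) implies $A_j\lesssim A_j^v+A_j^w$. Apply (a13) starting just after the last such date $j\le t$, or from a fixed date if there is none. This gives
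$$A_t^1\le C(A_t^v+A_t^w+\log t)+o(A_t),$$
which together with (a18) proves the claim.

*Step 2: $K_t^w\asymp A_t$.* We use an indefinite quadratic form, as in Chetaev's instability method. Put
$$V_t=(\beta\mu-r)S_t^w,\quad B_t=\beta\mu M_t^w,\quad \Gamma_t=V_t+B_t,\quad H_t=\frac{|\Gamma_t|^2-|B_t|^2}t .$$
Since $(\beta\mu-r)\kappa_{t+1}=\lambda_w-r$, (a11) gives
$$\Delta V_t=(\lambda_w\Gamma_t-rB_t)/t+O(t^{-3/4}\sqrt{A_t}).$$
Expanding the squares and dropping $|\Delta V_t|^2$,
$$(t+1)H_{t+1}\ge tH_t+2\operatorname{Re}(\bar\Gamma_t\Delta V_t)+2\operatorname{Re}(\bar V_{t+1}\Delta B_t).$$
As $|\Gamma_t|\lesssim\sqrt{tA_t}$, it follows that
$$\Delta H_t\ge\frac{(2x(s_{t+1})-1-r^2)|\Gamma_t|^2+|B_t-r\Gamma_t|^2}{t(t+1)}-CA_tt^{-5/4}+\frac{2\operatorname{Re}(\bar V_{t+1}\Delta B_t)}{t+1}.$$

The middle terms sum to $o(A_t)$. The last terms are martingale differences, because $V_{t+1}$ is $\mathcal F_t$-measurable. By Hardy's inequality and Lemma A.1(i), they also sum to $o(A_t)$.

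Since $2\ell>1+r^2$, the first term is $\gtrsim(|\Gamma_t|^2+|B_t|^2)/t^2$. By (a11) and Lemma A.1(ii), these quantities sum to at least $C^{-1}(A_t^w+\log t)-o(A_t)$. Step 1 now gives $H_t\gtrsim A_t$.

On the other hand, $H_t\lesssim K_t^w+\sqrt{K_t^w|M_t|^2/t}$ and $|M_t|^2/t=o(A_t)$. Thus $K_t^w\asymp A_t$. By (a12),
$$t\,\Delta\log K_t^w=2x(s_{t+1})-1+o(1). \tag{a19}$$
So $A_t$ grows at least like a power of $t$, and (a18) gives $A_t^v=o(A_t)$. Moreover $\liminf k_t>0$ and (a14) holds. Since $\beta>\ell$, (a10) gives $s_{t+1}\ge\sigma(k_t)-o(1)$.

*Step 3: $\liminf s_t>s_c$.* Let $k_c=\sigma^{-1}(s_c)$ and $k^*(s)=(2x(s)-1)/|\lambda(s)|^2$. We claim that $k^*(s)<k$ on the compact set
$$\{(k,s):k_c\le k\le1,\ \sigma(k)\le s\le\beta\}.$$
For $s\le s_c$, (a15) and (a17) give $k^*(s)<\sigma^{-1}(s)\le k$. For $s\ge s_c$, write
$$\frac1{k^*}=\frac{x^2}{2x-1}+\frac{\beta^2\varphi_2^2}{(\ell-r)^2}\,\frac{(x-r)^2}{2x-1}.$$
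Both terms are nondecreasing in $x\ge1$. Hence $k^*(s)\le k^*(s_c)<k_c\le k$.

The drift in (a14) is therefore negative and bounded away from zero on a neighborhood of this set. The steps of $k_t$ tend to zero and $\sum1/t=\infty$, so $\limsup k_t<k_c$. This gives $\liminf s_t>s_c$.

*Step 4: the limit.* Eventually $x(s_t)>1$, while $\lambda_1\le\beta+o(1)$. By (a12), the bounded ratio $K_t^1/K_t^w$ satisfies
$$t\,\Delta(K_t^1/K_t^w)=2\big(\lambda_1-x(s_{t+1})\big)K_t^1/K_t^w+o(1),$$
so it tends to zero. Then $\Delta A_t^1=o(\Delta A_t^w)$, and hence $A_t^w/A_t\to1$. Thus (a16) holds.

Eventually $k_t$ can cross a closed interval on which $F\ne0$ in only one direction, and it cannot remain in such an interval. Since $F$ has finitely many zeros, $k_t$ converges to one of them. The limit is positive, so $s_t\to\bar s\in\mathcal S$.

Summing (a19) gives $U_t\asymp K_t^w=t^{2x(\bar s)-1+o(1)}$. Finally, (a1) and (a11) give $|c_t^w|\asymp\sqrt{K_t^w/t}$. ∎

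**Proof of Corollary 1.1.** Either event would contradict the growth rates in Theorem 1, and $\theta_1=\theta^*$ is admissible. ∎

### Proof of Proposition 1

Condition (a17) is open. At the stated point $r=0.9049$, $\ell=0.9207$ and $s_c<0.84$, and
$$(1-s)^2\Pi(s)=(\ell-s)\big[(0.0951s-0.0793)^2+0.039204\big]-0.0951\,s(1-s)(0.8414-0.8098s).$$
For $s<\ell$ this is positive whenever the product of $s(0.8414-0.8098s)$ and $(1-s)/(\ell-s)$ is below $0.41$. These factors are at most $0.22$ and $1.66$ on $[0,0.8]$. They are at most $0.16$ and $2$ on $[0.8,0.84]$. This proves (a17).

The cubic has an odd number of roots in $(0.84,\ell)$, counted with multiplicity. Its three roots sum to $2+\ell(1-r)/r<2.1$, so that number is one. The cubic is positive at $0.89$ and negative at $0.90$. The bounds on $\alpha=0.0158/(1-\bar s)-0.0951$ follow. ∎

### Proof of Proposition 2

The constrained estimate still satisfies $c_t=\pi_{t-1}-b_tq_{t-1}$. For $b_0\le1/2$,
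$$|\varepsilon_t-\beta J'\pi_{t-1}|\le2b_0(|\pi_{t-1}|+|q_{t-1}|).$$
Let $\bar n_t=1+\max_{j<t}(|\pi_j|+|q_j|)$. Then $|\pi_t-\pi_{t-1}|\lesssim\bar n_t/t$, so Lemma A.1(iii) applies with $a_t=\pi_{t-1}$ and $W_t=t^{3/4}\bar n_t$. The stationary mean of $X_tY_t'J'$ is $\Phi'$, which has norm one. Therefore
$$|\pi_t|\le\frac1t\sum_{j<t}\big[(\beta+Cb_0)|\pi_j|+Cb_0|q_j|\big]+o(\bar n_t),$$
$$|q_t|\le\frac Ct\sum_{j<t}\big[|\pi_j|+b_0|q_j|\big]+o(\bar n_t).$$
Here $C$ depends only on $\varphi$ and the bounds on the shocks.

Choose $a>0$ with $\beta+Ca<1$, and then choose $b_0$ small. The quantity $n_t=|\pi_t|+a|q_t|$ then satisfies
$$n_t\le\frac{\beta'}t\sum_{j<t}n_j+o\big(1+\max_{j<t}n_j\big)$$
for some $\beta'<1$. It is therefore bounded, and $\limsup n_t\le\beta'\limsup n_t$. So $n_t\to0$ and $u_t\to0$. ∎

### Proof of Theorem 2

Let $\psi(k)=|\lambda(\sigma(k))|^2k$. At a zero of $F$, $\psi$ equals either $0$ or $2x(s)-1$ for some $s\in\mathcal S$. These values are below one. Choose $a_0<a_1<1$ with $a_0$ above all of them and above $2\beta-1$.

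By compactness, $\psi-\Lambda F^2<a_0$ on $[0,1]$ for some $\Lambda>0$. Let $\Psi$ be an antiderivative of $-\Lambda F$.

Suppose $A_t/t^{a_1}$ is unbounded, and let $t\to\infty$ along its record dates. Then $A_j\le A_t(j/t)^{a_1}$ for all $j\le t$. For $i\in\{1,v\}$ and large $j$, (a12) gives
$$K^i_{j+1}\le(1+a_0/j)K_j^i+o(A_j)/j .$$
Iteration shows that $K_j^i\le o(1)\,A_t(j/t)^{a_1}$ as $j\to\infty$, uniformly over record dates $t\ge j$. Summing the first relation in (a12), we obtain $A_t^1+A_t^v=o(A_t)$.

Fix $n>1$. Since $\Delta A_j\lesssim A_j/j$, we have $A_j\asymp A_t$ on $[t/n,t]$. Hence $A_j^w/A_j\to1$ uniformly there. By (a12) and (a16),
$$j\,\Delta\big(\log A_j^w+\Psi(k_j)\big)=\psi(k_j)-\Lambda F(k_j)^2+o(1)\le a_0+o(1).$$
Summing over this interval and using the record property gives
$$a_1\log n\le a_0\log n+2\max|\Psi|,$$
which is false for large $n$. Thus $A_t=O(t^{a_1})$, and (a9) gives $u_t=O(t^{-(1-a_1)/2})$. ∎

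**Proof of Corollary 2.1.** If $\beta\le0.9$, then
$$\ell(2-r)\le\beta\sqrt r\,(2-r)\le1.09\,\beta<1.$$
So $s_c>\ell$, and $x(s)<1$ on $(0,\ell)$.

If $\varphi_2=0$ and $s_c\le s<\ell$, then
$$|\lambda-1|=x-1=\frac{(1-r)(s-s_c)}{1-s}.$$
Hence $(\ell-s)(x-1)<(1-r)s$ and $x-1<2x-1$, so $\Pi(s)<0$. No root has $x(s)\ge1$. ∎
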